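# Exact conditions on the search directions of derivative-free linesearch methods for nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linesearch methods of Fasano, Liuzzi, Lucidi and Rinaldi, which minimize a Lipschitz function along a sequence of directions fixed in advance. Their optional extra move is either omitted or required to give sufficient decrease.

In the first part, we determine which sequences make Algorithm CS-DFN converge on all unconstrained problems with bounded level sets, in dimension $n\ge4$. Every limit point is always Clarke stationary if and only if the directions, up to sign, return to each spherical cap with bounded gaps. Some limit point is always stationary if and only if they capture every target that moves on the sphere with square-summable steps. Density alone gives neither guarantee. The Halton and Sobol sequences give both, also under bound constraints. Almost every realization of independent uniform directions gives only the second.

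In the second part, we count the iterations needed to reach $(r,\epsilon)$-Goldstein stationarity of an $L$-Lipschitz function, in the worst case over the extra moves. For $n\ge3$, small $r$ and large $L/\epsilon$, the best dependence on $L/\epsilon$ that a fixed sequence can achieve is exactly $(L/\epsilon)^{2n-3}$. A sweep of the sphere attains it, and the Halton and Sobol sequences do not.

*Key words:* Derivative-free optimization, Lipschitz optimization, Dense directions, Clarke stationarity, Worst-case complexity

## 1. Introduction

We consider the problem
$$\min f(x)\quad\text{s.t.}\quad x\in X,$$
where $f:\mathbb R^n\to\mathbb R$ is Lipschitz continuous, $n\ge2$, and $X$ is either $\mathbb R^n$ or a box with nonempty interior. Only the values of $f$ are available. Since descent cones can be very narrow, directional methods draw their search directions from a set that is dense in the unit sphere [1, 2, 20].

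The standard convergence theorem for these methods is conditional. A limit point is stationary provided that the directions used along a suitable subsequence converging to it are dense (see [3, 4] for recent instances). That subsequence depends on $f$, so the hypothesis cannot be checked when the directions are chosen.

Fasano, Liuzzi, Lucidi and Rinaldi [8] aimed at more. They combined a fixed sequence $\{d_k\}$, of Halton or Sobol type in their codes, with an extrapolating linesearch, in order to make *every* limit point stationary. Their Assumption 1 asks that the directions be dense along every subsequence on which the iterates converge. No bounded run satisfies this, because the directions converge along a further subsequence. Which sequences actually deliver the guarantee is thus left open.

More is known when fresh random directions are drawn. Palmieri, Rinaldi and Shashaani [17] prove almost sure convergence of an extrapolating method, with a complexity bound containing the factor $\epsilon^{1-n}$. Greenstein and Hallak [10] obtain almost sure directional stationarity of all limit points from a random exploration step. Huang and Zhang [12] give conditions under which probabilistic direct search fails. The general lower bounds in [7, 14] show that deterministic methods need exponentially many evaluations, but they do not distinguish one direction sequence from another.

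In the first part of this work we answer the question for unconstrained problems with $n\ge4$ (Theorem 3.7).

| Guarantee for all Lipschitz $f$ with bounded level sets | Equivalent condition on $\{d_k\}$, up to sign |
|---|---|
| If the iterates converge, the limit is stationary | it is dense |
| Some limit point is stationary | it captures every target with square-summable steps |
| Every limit point is stationary | it has bounded gaps |

The conditions are sufficient for all $n\ge2$ when the extra move allowed in [8] gives sufficient decrease, and their signed versions suffice on a box. Necessity is harder. We prove it for CS-DFN with no extra move, by building a function on which the algorithm's own coordinate searches follow the target.

In the second part we make the pursuit quantitative. For the scheme with extra moves, $n\ge3$, and the parameter range of Section 4, the optimal exponent of $L/\epsilon$ over all fixed sequences is $2n-3$ (Theorem 4.3). For the Halton and Sobol sequences the exponent is at least $2n-2-1/(n-1)$. For fresh random directions it is at most $n-1$, in expectation.

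Several ingredients have classical sources. Bounded gaps play the role of uniform linear independence in smooth optimization [16]. The descent field in Proposition 3.3 is a pseudo-gradient field [5], and the pursuit game is related to graph searching [18]. Cycling of coordinate searches goes back to Powell [19]. Hiding a descent direction from the queried points is the resisting-oracle idea, used for nonsmooth problems in [13].

Section 2 introduces the conditions on the directions. Section 3 contains the convergence analysis and Section 4 the complexity analysis. Conclusions are drawn in Section 5, and the main construction is given in the Appendix.

As for notation, $\|\cdot\|$ is the Euclidean norm, $S$ the unit sphere, $B(x,r)$ a closed ball, and $e^1,\dots,e^n$ the coordinate vectors. For $x\ne0$ we put $\hat x=x/\|x\|$, and $P_x$ is the orthogonal projection onto $x^\perp$. The projection onto $X$ is $[\cdot]_X$, and $t^+=\max\{0,t\}$. A point $x\in X$ is *stationary* if, for every feasible direction $d$ at $x$,
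$$f^\circ(x;d)=\limsup_{\substack{y\to x,\ t\downarrow0\\ y,\;y+td\in X}}\frac{f(y+td)-f(y)}t\ge0 .$$
For $X=\mathbb R^n$ this is Clarke stationarity [6]. The letters $c,C$ denote positive constants that depend only on $n$, on the parameters $\theta,\delta$ below and, where relevant, on the Halton or Sobol sequence used.

## 2. Preliminary results

A linesearch tries both signs of its direction. We therefore compare unit vectors through $\omega(u,v)=\min\{\|u-v\|,\|u+v\|\}$. A *target* is a sequence $\{v_k\}\subset S$ with $\sum_k\|v_{k+1}-v_k\|^2<\infty$.

**Definition 2.1.** A sequence $\{d_k\}\subset S$

- is *dense* if $\liminf_k\omega(d_k,v)=0$ for every $v\in S$;
- is *capturing* if $\liminf_k\omega(d_k,v_k)=0$ for every target $\{v_k\}$;
- has *bounded gaps* if for every $\rho>0$ there is an integer $G(\rho)$ such that, for every $v\in S$, any $G(\rho)$ consecutive indices include one with $\omega(d_k,v)\le\rho$.

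The *signed* versions are obtained by replacing $\omega(u,v)$ with $\|u-v\|$.

By Halton or Sobol directions we mean the normalized vectors $2u_k-(1,\dots,1)^\top$, where $\{u_k\}\subset[0,1)^n$ is the corresponding sequence. At most one of these vectors vanishes, and it is replaced by any unit vector.

**Lemma 2.2.** *Let $\{d_k\}$ be Halton or Sobol directions and let $\rho,\lambda\in(0,1]$.*

(i) *The sequence has signed bounded gaps, with $G(\rho)\le C\rho^{-n}$.*

(ii) *Among any $T$ consecutive indices, at most $C(T\lambda^{n-1}+1/\lambda)$ satisfy $\omega(d_k,e^n)\le2\lambda$.*

**Proof.** We use two standard facts [11, 15]. For the Halton sequence with bases $p_i$, the indices of the points in a box $\prod_i[a_ip_i^{-j_i},(a_i+1)p_i^{-j_i})$ form a residue class modulo $\prod_ip_i^{j_i}$. For a Sobol sequence there is $t$ such that every aligned block of $2^{t+nj}$ indices puts exactly $2^t$ points in each dyadic cube of side $2^{-j}$.

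In both cases, a subcube of side $h$ is visited by any $\lceil Ch^{-n}\rceil$ consecutive points, and contains at most $C(Th^n+1)$ of any $T$ consecutive points. The points whose direction is within $\rho$ of a given $v$ include a subcube of side $c\rho$, which gives (i). The points counted in (ii) lie within $C\lambda$ of a line, hence in $C/\lambda$ subcubes of side $\lambda$. □

**Lemma 2.3.** *A sequence with bounded gaps is capturing, and a capturing sequence is dense. Neither converse holds. In particular, independent uniform directions are almost surely capturing without bounded gaps.*

**Proof.** Suppose that for each $\rho$ there are infinitely many blocks of consecutive directions, of a common length, that form $\rho$-nets for $\omega$. The displacement of a target during these blocks tends to zero, so the sequence is capturing. This covers sequences with bounded gaps and, by the Borel–Cantelli lemma, almost all independent uniform sequences. The latter also miss a fixed small pair of opposite caps on arbitrarily long blocks. Constant targets show that capturing implies dense.

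Finally, let $v_k$ travel around a great circle with angle $\log(k+1)$, and take a dense list of directions. Let $d_k$ be the first unused entry $u$ of the list if $\omega(u,v_k)\ge1/2$, and a unit vector orthogonal to $v_k$ otherwise. Every entry is eventually used, but the target is not captured. □

## 3. Convergence analysis

### 3.1. The algorithms

Fix $\theta,\delta\in(0,1)$ and $\gamma>0$. The linesearch of [8], from $y$ along $d$ with tentative step $\tilde\alpha$, uses the test
$$f([y+\alpha p]_X)\le f(y)-\gamma\alpha^2. \tag{1}$$
It tries $\alpha=\tilde\alpha$, first with $p=d$ and, if that trial fails, with $p=-d$. If both trials fail, the step is zero and the next tentative step is $\theta\tilde\alpha$. Otherwise it keeps the accepted sign and replaces $\alpha$ by $\alpha/\delta$ as long as the new value satisfies (1). The last accepted value is both the step and the next tentative step.

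> **Scheme DFN.** Given $x_0\in X$ and $\tilde\alpha_0>0$, for $k=0,1,\dots$
>
> 1. Search from $x_k$ along $d_k$ with tentative step $\tilde\alpha_k$, obtaining the step $\alpha_k$, the point $\tilde x_k$ and $\tilde\alpha_{k+1}$.
> 2. Choose $x_{k+1}\in X$ with $f(x_{k+1})\le f(\tilde x_k)-\frac{\gamma}{2n}\|x_{k+1}-\tilde x_k\|^2$.

We call such a sequence an *admissible run*. Step 2 allows $x_{k+1}=\tilde x_k$, and it allows up to $2n$ further linesearches based on (1).

Algorithm DFN$_{simple}$ of [8] only requires $f(x_{k+1})\le f(\tilde x_k)$. With that freedom no sequence of directions works. Indeed, for $f=\|\cdot\|_\infty$ one can always take for $x_k$ a vertex $s\in\{-1,1\}^n$ with $s_1(d_k)_1\ge0\ge s_2(d_k)_2$, and then every search fails.

Algorithm **CS-DFN** [8] begins each iteration with searches along the axes $1,\dots,n$, in this order. Each axis has its own tentative step and first tries its last successful sign. On a box, these steps are truncated at the bounds. The search along $d_k$ follows if all actual and tentative coordinate steps are at most a threshold $\eta>0$. We take CS-DFN with no further move.

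The coordinate steps tend to zero on bounded runs [8, Proposition 3.9]. We denote by $x_k$ the point reached after the coordinate searches of iteration $k$, which does not change the set of limit points. From some iteration on, CS-DFN is then an admissible run.

**Lemma 3.1.** *Consider an admissible run with $f(x_0)-\inf_kf(x_k)\le\Delta<\infty$.*

(i) *$f(x_k)-f(x_{k+j})\ge c\gamma\|x_{k+j}-x_k\|^2/j$ for all $k$ and all $j\ge1$. Also $\sum_k\alpha_k^2\le\Delta/\gamma$.*

(ii) *For $\tau>0$, at most $C\big(1+(\log(\tilde\alpha_0/\tau))^++\Delta/(\gamma\tau^2)\big)$ indices satisfy $\tilde\alpha_k>\tau$.*

*In particular, $\alpha_k\to0$, $\tilde\alpha_k\to0$ and $\sum_k\|x_{k+1}-x_k\|^2<\infty$.*

**Proof.** Item (i) follows from (1), Step 2, the bound $\|\tilde x_k-x_k\|\le\alpha_k$ and the Cauchy–Schwarz inequality.

Up to the first success, $\tilde\alpha_k=\theta^k\tilde\alpha_0$. Afterwards $\tilde\alpha_k=\theta^{k-j-1}\alpha_j$, where $j<k$ is the last success. A success $j$ contributes to the count in (ii) only if $\alpha_j>\tau$, and then it contributes at most $1+\log(\alpha_j/\tau)/\log(1/\theta)\le C\alpha_j^2/\tau^2$ indices. □

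### 3.2. Sufficient conditions

We call $v\in\mathbb R^n$ *robust* at $x\in X$ if there is $\epsilon>0$ such that
$$y+tu\in X,\qquad f(y+tu)\le f(y)-\epsilon t \tag{2}$$
for all $y\in X\cap B(x,\epsilon)$, $u\in B(v,\epsilon)$ and $t\in(0,\epsilon]$. This property is open in $(x,v)$, and $0$ is never robust. Taking two steps in succession shows that positive combinations of robust vectors are robust.

Every nonstationary point $x$ has a robust vector. To see this, take a feasible direction $d$ with $f^\circ(x;d)<0$, and add a small multiple of a vector pointing from $x$ to the interior of $X$. For $u$ near the sum, $y\in X$ near $x$ and small $t$, both $y+td$ and $y+tu$ are feasible. Then (2) follows by Lipschitz continuity.

**Lemma 3.2.** *In a bounded admissible run, no subsequence of $(x_k,d_k)$ converges to a pair $(\bar x,v)$ with $v$ robust at $\bar x$. If $X=\mathbb R^n$, the same holds for $(x_k,-d_k)$.*

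**Proof.** Suppose otherwise, and put $\tau=\min\{\epsilon,\epsilon/\gamma\}$. Far along the subsequence, $\tilde\alpha_k\le\tau$, and (1) holds along $d_k$ for all $\alpha\le\tau$. Hence $\alpha_k>\delta\tau$, contrary to Lemma 3.1.

In the second case, (2) with $y=x_k+\tilde\alpha_kd_k$ shows that the trial along $d_k$ fails. The same argument then applies to $-d_k$. □

**Proposition 3.3.** *Consider a bounded admissible run, or a bounded run of CS-DFN, with $X=\mathbb R^n$.*

(i) *If $\{d_k\}$ is dense and $\{x_k\}$ converges, the limit is stationary.*

(ii) *If $\{d_k\}$ is capturing, some limit point is stationary.*

(iii) *If $\{d_k\}$ has bounded gaps, every limit point is stationary.*

*If $X$ is a box, the same conclusions hold under the signed conditions.*

**Proof.** The conditions are unaffected by dropping finitely many terms, so it suffices to treat admissible runs. Item (i) is immediate from Lemma 3.2.

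For (iii), let $x_{k_j}\to\bar x$ with $\bar x$ nonstationary. Choose $v\in S$ and $\rho>0$ such that all vectors of $B(v,\rho)$ are robust at $\bar x$. Within $G(\rho)$ iterations of $k_j$ there is an index $k$ with $\omega(d_k,v)\le\rho$. These iterates also converge to $\bar x$, since $x_{k+1}-x_k\to0$. This contradicts Lemma 3.2.

For (ii), suppose that the compact set $K$ of limit points contains no stationary point. Cover $K$ with finitely many open balls, with centers $z^i$ and radii $r_i$, such that some vector $v^i$ is robust at every feasible point of the $i$th ball. The field
$$V(x)=\sum_i(r_i-\|x-z^i\|)^+\,v^i$$
is Lipschitz. At each $x\in K$, the vector $V(x)$ is robust, hence nonzero. Thus $V/\|V\|$ is Lipschitz near $K$. By Lemma 3.1, the vectors $v_k=V(x_k)/\|V(x_k)\|$, for large $k$, form a target. Its capture contradicts Lemma 3.2.

On a box, the same arguments use the signed distance and only the first assertion of Lemma 3.2. □

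**Corollary 3.4.** *With Halton or Sobol directions, every limit point of CS-DFN on a box is stationary. The same holds for every admissible run on a box.*

This applies in particular to the penalty function $f+\nu\sum_i g_i^+$, with Lipschitz constraints $g_i$ and fixed $\nu>0$. It therefore gives stationarity for the penalized problem solved by Algorithm DFN$_{con}$ of [8], under the same restriction on the extra move.

### 3.3. Necessary conditions

From now on $X=\mathbb R^n$. The next lemma shows that descent can be hidden from a set of evaluated points whenever no secant of that set reveals it.

For $\bar x\neq0$, we say that a set $Y$ *has a radial secant at* $\bar x$ if there are $y_\nu\ne z_\nu$ in $Y$, both tending to $\bar x$, with $(y_\nu-z_\nu)/\|y_\nu-z_\nu\|\to\pm\bar x/\|\bar x\|$.

**Lemma 3.5.** *Let $Y$ be bounded, let $\varphi:Y\to\mathbb R$ be Lipschitz, and let $K\subset\overline Y\setminus\{0\}$ be compact. Suppose that $Y$ has no radial secant at any point of $K$. Then $\varphi$ has a Lipschitz extension $f$ with bounded level sets and no stationary point in $K$.*

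**Proof.** Call $y\in Y$ *near* if $\operatorname{dist}(y,K)\le r$. By compactness we can choose $r,\kappa\in(0,1)$ so that every near $y$ is nonzero and satisfies
$$\|P_y(z-y)\|\ge\kappa\|z-y\|\qquad\text{for all } z\in Y\cap B(y,r).$$
Put $q(t)=\min\{t^2,t\}$, and define
$$g_y(x)=\begin{cases}\varphi(y)+\hat y^\top(x-y)+\Lambda\|P_y(x-y)\|+\Lambda q(\|x-y\|)&\text{if $y$ is near,}\\ \varphi(y)+\Lambda\|x-y\|&\text{otherwise.}\end{cases}$$
For $\Lambda\ge2$ large enough,
$$g_y(z)\ge\varphi(z)+q(\|z-y\|)\qquad\text{for all }y,z\in Y. \tag{3}$$
For near $y$, this follows from the choice of $\kappa$ when $\|z-y\|\le r$, and from $q(t)\ge rt$ for $t>r$ otherwise. For the other $y$ it is immediate.

The functions $g_y$ are uniformly Lipschitz and uniformly coercive. Hence $f=\inf_yg_y$ is Lipschitz with bounded level sets, and $f=\varphi$ on $Y$ by (3).

Let $\bar x\in K$ and $u=\bar x/\|\bar x\|$. Passing to the limit in (3) gives $g_y(\bar x)\ge f(\bar x)+q(\|\bar x-y\|)$. So, for any $r'\in(0,r)$, the infimum may be restricted to $y\in B(\bar x,r')$ when $x$ is in a small neighborhood of $\bar x$. There, the slope of such a $g_y$ along $-u$ is at most
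$$-\hat y^\top u+\Lambda\|P_yu\|+2\Lambda\|x-y\|.$$
This is below $-1/2$ when $r'$ and the neighborhood are small. Thus $f^\circ(\bar x;-u)\le-1/2$. □

The main step is to make CS-DFN follow any given target without creating radial secants through its coordinate searches.

**Proposition 3.6.** *Let $n\ge4$, let $\{d_k\}\subset S$ be arbitrary, let $\{v_k\}$ be a target, and let $\epsilon\in(0,1/2)$. There exist a starting point, initial tentative steps, a bounded set $Y$, a Lipschitz function $\varphi:Y\to\mathbb R$ and a sequence $\{x_k\}\subset Y$ with the following properties.*

(i) *On every extension of $\varphi$, CS-DFN generates $\{x_k\}$, and it searches along $d_k$ at every iteration.*

(ii) *$\limsup_k\|x_k-v_k\|\le\epsilon$.*

(iii) *If $Y$ has a radial secant at $\bar x\ne0$, then $x_k\to\bar x$ and $\omega(d_k,\bar x/\|\bar x\|)\to0$ along a common subsequence.*

**Proof.** See Appendix A. □

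We can now state the main result.

**Theorem 3.7.** *Let $n\ge4$ and $X=\mathbb R^n$, and fix $\theta,\delta,\gamma,\eta$ and $\{d_k\}$. Consider CS-DFN on all Lipschitz functions with bounded level sets, with all starting points and initial tentative steps.*

(i) *Every convergent run has a stationary limit if and only if $\{d_k\}$ is dense.*

(ii) *Every run has a stationary limit point if and only if $\{d_k\}$ is capturing.*

(iii) *Every limit point of every run is stationary if and only if $\{d_k\}$ has bounded gaps.*

*The same equivalences hold for the class of all admissible runs.*

**Proof.** Sufficiency is Proposition 3.3. The runs constructed below are admissible from the first iteration, so they prove necessity for both classes.

(i) If $\{d_k\}$ is not dense, some $v\in S$ stays away from all but finitely many $\pm d_k$. After a small perturbation, $v$ has positive $\omega$-distance from the set of all $d_k$ and all $e^i$. Take
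$$f(x)=\max\{\Lambda\|P_vx\|-v^\top x,\ \|x\|-1\}$$
with $\Lambda$ large, and start from the origin with tentative steps at most $\eta$. All searches fail, although $f^\circ(0;v)=-1$.

(ii) Let $\{v_k\}$ be a target with $\liminf_k\omega(d_k,v_k)\ge\rho$, where $0<\rho<1$. Apply Proposition 3.6 with $\epsilon=\rho/4$, and let $K$ be the set of limit points of $\{x_k\}$.

If $x_k\to\bar x$ along a subsequence, then $\bar x\ne0$ and $\limsup\|v_k-\bar x/\|\bar x\|\|\le2\epsilon$ along it. Hence $\liminf\omega(d_k,\bar x/\|\bar x\|)\ge\rho/2$ along it. So $Y$ has no radial secant on $K$, and Lemma 3.5 gives the required function.

(iii) Suppose that the gaps are unbounded. By compactness there are $v\in S$, $\rho\in(0,1)$ and disjoint blocks of indices $I_1,I_2,\dots$, with $|I_j|=2j^2+1$, on which $\omega(d_k,v)\ge\rho$.

Put $v_k=-v$ outside these blocks. During $I_j$, let $v_k$ travel to $v$ and back along a half circle, at constant speed. The squared steps in $I_j$ sum to at most $2\pi^2/j^2$, so $\{v_k\}$ is a target.

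Proposition 3.6 with $\epsilon=\rho/4$ gives a limit point $\bar x$ with $\|\bar x-v\|\le\epsilon$. Any subsequence converging to $\bar x$ eventually lies in the blocks, where $\omega(d_k,\bar x/\|\bar x\|)\ge\rho/2$. Apply Lemma 3.5 with $K=\{\bar x\}$. □

By Lemma 2.3, the three guarantees are distinct. Moreover, almost every realization of independent uniform directions yields a stationary limit point on all these functions at once. It also yields a nonstationary limit point on some function, which depends on the realization.

## 4. Worst-case complexity

Let $X=\mathbb R^n$. Following Goldstein [9], a point $x$ is *$(r,\epsilon)$-stationary* if the convex hull of the Clarke subgradients over $B(x,r)$ contains a vector of norm at most $\epsilon$. We call $v\in S$ *valid* on a ball if $g^\top v<-\epsilon$ for all subgradients $g$ over that ball. By separation, $x$ fails to be $(r,\epsilon)$-stationary exactly when some $v$ is valid on $B(x,r)$.

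Throughout this section we assume
$$\gamma r\le\epsilon\le L,\qquad \Delta\ge10\,\epsilon r, \tag{4}$$
and we put $M=L/\epsilon$ and $E=\Delta/(\gamma r^2)\ge10$.

Let $N(\{d_k\})$ be the supremum of the index of the first $(r,\epsilon)$-stationary iterate. The supremum is over all $L$-Lipschitz functions with $f(x_0)-\inf f\le\Delta$, and all admissible runs with $\tilde\alpha_0\le r$.

### 4.1. Upper bounds

Put $J=\lceil4\pi M\rceil$ and $\phi_j=j\pi/J$. For $0\le j<J$, let *layer* $j$ be a $1/(4M)$-net of the parallel $\{u\in S:u_n=\cos\phi_j\}$, with at most $CM^{n-2}$ points. The *sweep* lists the layers in order and repeats this list periodically.

**Proposition 4.1.** *Assume (4).*

(i) *The sweep satisfies $N\le CEM^{2n-3}$.*

(ii) *A sequence with bounded gaps satisfies $N\le CE\,G(1/(2M))^2$.*

(iii) *Let $f$ be fixed in the above class, let $\tilde\alpha_0\le r$, and let each $d_k$ be uniform and independent of $x_k$ and of the past. Then the expected number of iterates that are not $(r,\epsilon)$-stationary is at most $CEM^{n-1}$.*

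**Proof.** Call iteration $k$ *exceptional* if $\tilde\alpha_k>r/2$ or $\alpha_k>\delta r/2$. By Lemma 3.1 there are at most $CE$ such iterations. We claim that
$$v\text{ valid on }B(x_k,r/2)\ \text{ and }\ \omega(d_k,v)\le\tfrac1{2M}\quad\Longrightarrow\quad k\text{ is exceptional}. \tag{5}$$
Indeed, $f$ then has slope at most $-\epsilon/2$ along one of $\pm d_k$ throughout that ball. For steps up to $r/2$, this sign satisfies (1), because $\gamma r\le\epsilon$, and the opposite sign fails. So $\tilde\alpha_k\le r/2$ implies $\alpha_k>\delta r/2$.

For (iii), at an iterate that is not $(r,\epsilon)$-stationary, (5) applies with conditional probability at least $cM^{1-n}$. Summing over $k$ gives the bound.

For (ii), consider a block of $G=G(1/(2M))$ iterations whose first iterate is not $(r,\epsilon)$-stationary. By (5), either the block contains an exceptional iteration or the iterates move by $r/2$. In the latter case $f$ decreases by at least $c\gamma r^2/G$. Hence there are at most $CEG$ disjoint blocks of this kind.

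For (i), consider one period of the sweep. Let $z^j$ be the iterate at the start of layer $j$, and $z^J$ the iterate that follows the period. Suppose that each $B(z^j,r)$ has a valid vector $v^j$, with polar angle $\psi_j=\arccos(v^j)_n$. Since $\psi_0\ge\phi_0$ and $\psi_J\le\phi_J$, some $j<J$ satisfies
$$\psi_j\ge\phi_j,\qquad\psi_{j+1}\le\phi_{j+1}.$$

Assume that the iterates from $z^j$ to $z^{j+1}$ stay in $B(z^j,r/4)$. Then $v^j$ and $v^{j+1}$ are both valid on $B(x_k,r/2)$ for each $k$ in layer $j$, and so are their normalized convex combinations. By continuity, one such combination has polar angle in $[\phi_j,\phi_{j+1}]$. It is within $1/(2M)$ of a direction of the layer, and (5) applies.

Thus the period contains either an exceptional iteration or a displacement of $r/4$ within one layer. In the latter case $f$ decreases by at least $c\gamma r^2M^{2-n}$. There are at most $CEM^{n-2}$ such periods, each of length at most $CM^{n-1}$. □

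Item (iii) is the counterpart of the bound in [17], and is included for comparison.

### 4.2. Lower bounds

**Lemma 4.2.** *There are $c_0,\ell_0>0$, depending only on $n$, with the following property. Assume (4), let $\ell_0\le\ell\le M/4$, and let $T\ge4$ be an integer. Suppose that any $T$ consecutive indices include at most $c_0\ell^{n-2}$ with $\omega(d_k,e^n)\le2\ell/M$. Then $N\ge cE\ell T^2$.*

**Proof.** We first choose descent directions that the sequence misses, and then build the function.

*The directions.* Let $Q\subset\mathbb R^{n-1}$ be the ball of radius $\ell/M$ about the origin, with its uniform probability measure. For $p,p'\in Q$, let $\mathcal C(p,p')$ be the convex cone generated by $(p,-1)$ and $(p',-1)$. Say that $d\in S$ *blocks* $(p,p')$ if $d$ or $-d$ is at distance less than $8/M$ from this cone.

For $\ell_0$ large, a blocking direction satisfies $\omega(d,e^n)\le2\ell/M$. It is also parallel to $(p_d,-1)$, where $p_d$ is within $C/M$ of the segment $[p,p']$.

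Let $p,p'$ be independent and uniform. Each point $(1-t)p+tp'$ has density at most $2^{n-1}$ times the uniform one, and $C\ell$ such points form a $1/M$-net of the segment. Therefore a given $d$ blocks $(p,p')$ with probability at most $C\ell^{2-n}$. It blocks $(p,p)$ with probability at most $C\ell^{1-n}$.

Divide the iterations into phases. Each phase consists of a *rest* of $\lfloor\ell\rfloor T$ iterations, followed by a *transit* of $T$ iterations. Call $(p,p')$ *good* for a phase if no direction of its rest blocks $(p,p)$ and no direction of its transit blocks $(p,p')$. For small $c_0$, the pairs that are not good have measure at most $1/4$.

Let $R_0=Q$. Let $R_{j+1}$ consist of the points $p'$ such that $(p,p')$ is good for phase $j$ for some $p\in R_j$. These sets are compact. Since $R_j\times(Q\setminus R_{j+1})$ contains no good pair, induction shows that each $R_j$ has measure at least $1/2$.

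Hence, for $H=\lfloor ET/36\rfloor\ge1$, there are $p^0,\dots,p^H$ with $(p^j,p^{j+1})$ good for phase $j$. Put $\mathcal C_k=\mathcal C(p^j,p^j)$ during rest $j$, and $\mathcal C_k=\mathcal C(p^j,p^{j+1})$ during transit $j$.

*The function.* Let $x_0=0$, and keep $x_k$ fixed during rests. During transits, put
$$x_{k+1}=x_k+he^1-\frac{\gamma h^2}{2\epsilon}e^n,\qquad h=\frac{3r}T.$$
By (4), $\gamma h^2/(2\epsilon)\le h$. Let $\tilde\alpha_k=\theta^k\tilde\alpha_0$ with $5\tilde\alpha_0<\min\{h,r/4\}$. With $k$ ranging over the first $H$ phases, define
$$b_k(x)=\min\Big\{\tfrac L2\operatorname{dist}(x-x_k,\mathcal C_k),\ \epsilon\,(5\tilde\alpha_k-\|x-x_k\|)^+\Big\},$$
$$f(x)=\max\Big\{-\Delta,\ 4\epsilon\,(x)_n+\max_kb_k(x)\Big\}.$$
This function is $L$-Lipschitz, since we may assume $M\ge8$.

Every $b_k$ vanishes at every iterate. Each transit move therefore lowers $f$ by $2\gamma h^2$, and is allowed by Step 2. The total decrease is $18H\gamma r^2/T\le\Delta/2$. Since $d_k$ does not block, $b_k(x_k\pm\tilde\alpha_kd_k)\ge4\epsilon\tilde\alpha_k$. So all searches fail, and we have an admissible run.

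By (4), the constant $-\Delta$ is inactive near each ball $B(x_k,r)$. The functions $b_{k'}$ that do not vanish near this ball have centers within $5r/4$ of $x_k$. Consecutive rest points are $3r$ apart in the first coordinate, so the cones of these functions contain a common generator $(p^j,-1)$.

The distance to a convex cone does not increase along a vector of that cone. Along the normalized generator, each of these $b_{k'}$ thus has slope at most $\epsilon$, and $f$ has slope below $-2\epsilon$. None of the first $H\lfloor\ell\rfloor T$ iterates is $(r,\epsilon)$-stationary. □

**Theorem 4.3.** *Let $n\ge3$, assume (4), and let $L/\epsilon$ exceed a sufficiently large constant. Then*
$$c\,\frac{\Delta}{\gamma r^2}\Big(\frac L\epsilon\Big)^{2n-3}\le\ \inf_{\{d_k\}}N(\{d_k\})\ \le C\,\frac{\Delta}{\gamma r^2}\Big(\frac L\epsilon\Big)^{2n-3},$$
*and the sweep, which depends on $L/\epsilon$, attains this order. Halton and Sobol directions satisfy*
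$$c\,\frac{\Delta}{\gamma r^2}\Big(\frac L\epsilon\Big)^{2n-2-\frac1{n-1}}\le N\le C\,\frac{\Delta}{\gamma r^2}\Big(\frac L\epsilon\Big)^{2n}.$$

**Proof.** The upper bounds follow from Proposition 4.1 and Lemma 2.2(i).

Every sequence satisfies the hypothesis of Lemma 4.2 with $\ell=M/4$ and $T=\lfloor c_0\ell^{n-2}\rfloor$. This gives the first lower bound.

For Halton or Sobol directions, take $\ell=C_1M^{1/(n-1)}$ and $T=\lfloor c_1M^{n-1}/\ell\rfloor$. By Lemma 2.2(ii), the count in Lemma 4.2 is at most $C(c_1+C_1^{1-n})\ell^{n-2}$. This is below $c_0\ell^{n-2}$ for small $c_1$ and large $C_1$. Hence $N\ge cEM^{2n-2}/\ell$. □

## 5. Conclusions

For unconstrained problems with $n\ge4$, we have identified the exact condition on the directions behind each of three convergence guarantees for CS-DFN. The strongest guarantee, which was the aim of [8], holds for Halton and Sobol directions and fails for almost every fixed random sequence. In the setting of Section 4, however, these two low-discrepancy sequences are not optimal, while a sweep of the sphere is.

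Some cases are not covered. Necessity in Theorem 3.7(ii) and (iii) is not proved for $n\le3$, nor for the bare scheme $x_{k+1}=\tilde x_k$. On a box, the signed conditions are only shown to be sufficient. The lower bounds of Section 4 use the extra move and the quadratic test (1), and are not claimed for other derivative-free methods.

## A. Proof of Proposition 3.6

The iterates will follow a polygonal path whose *legs* run along the axes $1,\dots,n$ in cyclic order. Each leg brings one coordinate close to that of the target. Small offsets, of very different sizes in different coordinates, keep repeated passages apart.

**Step 1: a time scale.** Put $\epsilon_1=\epsilon/(6\sqrt n)$. Choose a finite set $A\subset[-1,1]\setminus\{0\}$ such that each point of $[-1,1]$ is within $\epsilon_1$ of two elements of $A$. Let $\lambda\in(0,\epsilon_1)$ be a lower bound for the distances between distinct elements of $A\cup\{0\}$. Put $R=100n^2/\lambda$ and $H=24n/\delta$.

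Let $t_0=0$. Let $t_{j+1}$ be the first time at which the target has traveled a length of at least $\epsilon_1$ since $t_j$, or $t_j+2^j$ if that is earlier. Put $g_j=t_{j+1}-t_j$. By the Cauchy–Schwarz inequality, $\sum_j1/g_j<\infty$. For a large $j_0$, define
$$T_k=\min_{j\ge j_0}\,(g_j+|k-t_j|).$$
Then $|T_{k+1}-T_k|\le1$, and $\sum_kT_k^{-2}\le3\sum_{j\ge j_0}1/g_j$ is as small as we wish.

If $t_j\le k<t_{j+1}$ with $j\ge j_0$, then $k+T_k\le t_{j+2}$. So, for large $k$, the target moves by at most $4\epsilon_1$ during $[k,k+T_k]$.

**Step 2: the path.** Leg $s\ge0$ runs along the axis $i(s)\in\{1,\dots,n\}$ with $i(s)\equiv s+1 \pmod n$. It makes its first step in iteration $k_s$, where $k_0=0$. Put $\beta_s=H/T_{k_s}$. Choose $\xi_s\in A$ within $\epsilon_1$ of $(v_{k_s})_{i(s)}$, with $\xi_s\ne\xi_{s-n}$. For $-n\le s<0$, put $\beta_s=\beta_0$ and take any $\xi_s\in A$. Define
$$\sigma_s=\sum_{j=-n}^s\beta_j,\qquad\tau_s=\xi_s+R^{\,i(s)}\sigma_s.$$
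The starting point is $(\tau_{-n},\dots,\tau_{-1})$. All initial coordinate tentative steps equal $\delta\beta_0/8$.

Let $a$ be the tentative step of axis $i(s)$ when leg $s$ begins. We check below that $a\le\beta_s$. Let $h_s\in(\delta\beta_s,\beta_s]$ be the largest number $a\delta^{-j}$, $j\geq0$, not exceeding $\beta_s$.

The leg makes one step of length $h_s$ per iteration towards the coordinate value $\tau_s$, until it is within $h_s$ of that value. Its *stops* are the points so visited, including both ends, which we call *corners*. At an intermediate stop, the searches along all other axes fail. At the final corner, the very next coordinate search starts leg $s+1$.

We now choose $j_0$ so that $(R^n+4)\sigma_s\le\lambda/4$ for all $s$. As long as this inequality holds and $\beta_s$ is small, leg $s$ has length in $[\lambda/2,3]$, and
$$\frac{\lambda}{4\beta_s}\le k_{s+1}-k_s\le\frac{3}{\delta\beta_s}=\frac{T_{k_s}}{8n}.$$
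It follows that
$$\beta_s\le\frac{16H^2}{\lambda}\sum_{k_s\le k<k_{s+1}}T_k^{-2}.$$
Also $\beta_s\le H/\min_kT_k$. Both bounds become small, after summation in the first case, when $j_0$ is large. So the inequality persists by induction, and $\sum_s\beta_s$ is as small as we wish. The bound on $k_{s+1}-k_s$ also gives
$$\tfrac12\le\beta_t/\beta_s\le2\quad\text{for }|t-s|\le2n,\qquad k_{s+2n}-k_s\le T_{k_s}. \tag{6}$$

During leg $s$, all coordinate tentative steps are at most $2\beta_s$, and we may assume $2\beta_s\le\eta$. An axis other than $i(s)$ and $i(s-1)$ either has never been used or has failed throughout leg $s-1$. For $j_0$ large, its tentative step is therefore at most
$$\delta\beta_s/4\le\tfrac12\min\{h_s,h_{s+1}\}, \tag{7}$$
and it is $o(\beta_s)$ as $s\to\infty$. This justifies $a\le\beta_{s+1}$ for the next leg. The tentative step of axis $i(s-1)$ is also $o(\beta_s)$ at any fixed positive distance from the start of leg $s$.

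For $x_k$ on leg $s$, coordinate $m$ is within $\lambda/4$ of the convex hull of the numbers $\xi_j$ with $s-n\le j\le s$ and $i(j)=m$. By (6) and Step 1, $\|x_k-v_k\|_\infty\le6\epsilon_1$ for large $k$. This proves (ii).

**Step 3: the values.** Let $Y_s$ be the finite set consisting of

- the stops of leg $s$;
- the trial points of its successful searches, which lie on the line of the leg;
- the *side points*, that is, the trial points of the failed coordinate searches at its intermediate stops.

Along the path, let $\varphi$ decrease continuously, with slope $\gamma h_s$ on leg $s$. Give each $y\in Y_s$ the value of its *foot*, the nearest point of leg $s$.

These values produce the planned decisions. Side points and backward trials give no decrease. A forward step $t\le h_s$ gives the decrease $\gamma h_st\ge\gamma t^2$. The step $t=h_s/\delta$ gives at most $\gamma h_st<\gamma t^2$.

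We show that $\varphi$ is well defined and Lipschitz on $Y'=\bigcup_sY_s$. Let $y\in Y_s$ and $z\in Y_t$ with $s\le t$, and put $D=\|y-z\|$.

*Case $t=s$.* The feet are at distance at most $D$.

*Case $t=s+1$.* Let $p$ and $q$ be the distances of the feet of $y$ and $z$ from the common corner. Let $a$ be the size of the side displacement of $y$ along axis $i(s+1)$, and $a'$ that of $z$ along axis $i(s)$. Either may be zero. Then $p\le D+a'$ and $q\le D+a$.

If $a\neq0$, then $p\ge h_s$, so (7) gives $a\le p/2$ in all cases. If $a'=0$, we get $p\le D$ and $q\le3D/2$. If $a'\ne0$, then $q\ge h_{s+1}\ge2a$, so $q\le2D$ and $a'\le h_s\le2q/\delta$. In both cases
$$p+q\le CD. \tag{8}$$

*Case $t\ge s+2$.* Put $\Sigma=\beta_s+\dots+\beta_t$. For $m\notin\{i(s),i(t)\}$, let $j$ and $j'$ be the last indices before $s$ and $t$, respectively, with axis $m$. Then
$$|y_m-\tau_j|\le4\beta_s,\qquad|z_m-\tau_{j'}|\le4\beta_t. \tag{9}$$
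If $\xi_j\ne\xi_{j'}$ for some such $m$, then $D\ge\lambda/2$. This always happens when $t\le s+n$, for $m=i(s+1)$.

Otherwise $t>s+n$, so $j<s<j'<t$, and (6) gives $\Sigma/(3n)\le\sigma_{j'}-\sigma_j\le3n\Sigma$. Hence
$$\frac{R^m\Sigma}{6n}\le|y_m-z_m|\le4nR^m\Sigma\qquad\text{for all } m\notin\{i(s),i(t)\}. \tag{10}$$
In both alternatives $D\ge\Sigma$, whereas $|\varphi(y)-\varphi(z)|\le3\gamma\Sigma$.

The three cases prove the claim. The last one also shows that every point of $Y'$ is isolated.

**Step 4: $Y'$ has no radial secant.** Consider a sequence of pairs $y\ne z$, with $y\in Y_s$, $z\in Y_t$ and $s\le t$. Suppose that both points tend to $\bar x$ and that $(y-z)/\|y-z\|\to u$. Since the points are isolated, $s\to\infty$. We pass to a subsequence on which the axes and the case are fixed. By (9),
$$3\lambda/4\le|\bar x_m|\le2\qquad\text{for } m\ne i(s).$$

Suppose $t\ge s+2$. As $n\ge4$, there are two indices $m>m'$ outside $\{i(s),i(t)\}$. By (10), $|u_m|\ge(4/\lambda)|u_{m'}|$. Since $|\bar x_m|<(4/\lambda)|\bar x_{m'}|$, the vector $u$ is not parallel to $\bar x$.

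Suppose $t\le s+1$. After passing to a further subsequence, one of two situations holds.

- The feet approach an end corner of leg $s$. By (8), this holds with the common corner when $t=s+1$. Let $\Pi$ be the plane of the two legs meeting there. All $n$ coordinates of $\bar x$ are nonzero.
- We have $t=s$ and the feet stay away from both corners. Let $\Pi$ be the line of the leg. At least $n-1$ coordinates of $\bar x$ are nonzero.

In either situation, each of $y,z$ lies in $\Pi$, or is displaced from a stop in $\Pi$ by $o(\beta_s)$ along one axis orthogonal to $\Pi$. This follows from the decay of the tentative steps in Step 2.

If one of the two points lies in $\Pi$, then $y-z$ has at most $\dim\Pi+1$ nonzero coordinates. If both are displaced from the same stop, it has at most two. If they are displaced from different stops, these stops are at least $\delta\beta_s/2$ apart, so $u$ is parallel to $\Pi$.

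Thus $u$ has at most $\dim\Pi+1$ nonzero coordinates. Since $n\ge4$, this is fewer than $\bar x$ has, and $u$ is not parallel to $\bar x$.

**Step 5: the searches along $d_k$.** The points $x_k$ are distinct stops. Let $\mu_k$ be the smallest coordinate tentative step at the end of iteration $k$. We claim that
$$\operatorname{dist}(x_k,Y'\setminus\{x_k\})\ge c\mu_k. \tag{11}$$
Trial points of coordinate searches based at $x_k$ are at distance at least $\mu_k$. Let $x_k$ be a stop of leg $s$, so that $\mu_k\le2\beta_s$. The remaining points of $Y'$ are of three kinds.

- Other points on the line of that leg are located at $jh_s$ or $jh_s+h_s/\delta$ from its start, with $j$ an integer. If $x_k$ is not the start, they may also lie in $[-h_s,\delta h_s]$. Their distance from $x_k$ is zero or at least $ch_s$.
- Side points at the other stops of that leg are at distance at least $h_s$.
- Points belonging to legs of which $x_k$ is not a stop are at distance at least $c\beta_s$, by (8) and the bound $D\ge\Sigma$.

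This proves (11).

For each axis, the tentative step divided by $\theta^k$ is unchanged by a failure, and is multiplied by at least $1/\theta$ by a success. Every axis succeeds infinitely often, so $\mu_k/\theta^k\to\infty$. We can therefore choose $\tilde\alpha_0$ so small that
$$\rho_k=\frac{\theta^k\tilde\alpha_0}{\operatorname{dist}(x_k,Y'\setminus\{x_k\})}\le\frac14\quad\text{for all }k,\qquad\rho_k\to0.$$

Let $Y$ be $Y'$ together with the points $x_k\pm\theta^k\tilde\alpha_0d_k$, to which we give the value $\varphi(x_k)$. Every search along $d_k$ then fails, which completes the proof of (i).

For an added point $y$, let $y^*$ be the corresponding $x_k$ and put $\rho(y)=\rho_k$. For $y\in Y'$, put $y^*=y$ and $\rho(y)=0$. If $y^*\ne z^*$, then
$$\|(y-z)-(y^*-z^*)\|\le(\rho(y)+\rho(z))\,\|y^*-z^*\|.$$
Hence $\varphi$ is well defined and Lipschitz on $Y$, and the points of $Y$ are isolated. Since $\rho_k\to0$, such pairs create no new limiting secant directions.

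By Step 4, a radial secant at $\bar x$ must therefore come from pairs with $y^*=z^*=x_k$ and $k\to\infty$. For these pairs $x_k\to\bar x$, and $y-z$ is parallel to $d_k$. This proves (iii). □

## References

[1] M.A. Abramson, C. Audet, J.E. Dennis Jr., and S. Le Digabel. OrthoMADS: a deterministic MADS instance with orthogonal directions. *SIAM Journal on Optimization*, 20:948–966, 2009.

[2] C. Audet and J.E. Dennis Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 17:188–217, 2006.

[3] C. Audet, T. Denorme, Y. Diouane, S. Le Digabel, and C. Tribes. Adaptive direct search for blackbox optimization. arXiv:2507.23054, 2025.

[4] E. Cesaroni, G. Liuzzi, and S. Lucidi. Derivative-free bilevel optimization with inexact lower-level solutions. arXiv:2603.20759, 2026.

[5] K.-C. Chang. Variational methods for non-differentiable functionals and their applications to partial differential equations. *Journal of Mathematical Analysis and Applications*, 80:102–129, 1981.

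[6] F.H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[7] Y. Ding and Y.-X. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

[8] G. Fasano, G. Liuzzi, S. Lucidi, and F. Rinaldi. A linesearch-based derivative-free approach for nonsmooth optimization. Report R. 1, IASI-CNR, Rome, 2013.

[9] A.A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13:14–22, 1977.

[10] D. Greenstein and N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045, 2026.

[11] J.H. Halton. On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals. *Numerische Mathematik*, 2:84–90, 1960.

[12] C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.

[13] M.I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. arXiv:2302.08300, 2023.

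[14] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

[15] H. Niederreiter. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, Philadelphia, 1992.

[16] J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York, 1970.

[17] A. Palmieri, F. Rinaldi, and S. Shashaani. Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization. arXiv:2607.29408, 2026.

[18] T.D. Parsons. Pursuit-evasion in a graph. In *Theory and Applications of Graphs*, Lecture Notes in Mathematics 642, pages 426–441. Springer, 1978.

[19] M.J.D. Powell. On search directions for minimization algorithms. *Mathematical Programming*, 4:193–201, 1973.

[20] L.N. Vicente and A.L. Custódio. Analysis of direct searches for discontinuous functions. *Mathematical Programming*, 133:299–325, 2012.
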